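# THE SETS OF STRATEGIES SELECTED BY PERIODIC FORECAST HORIZON OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hopp, Bean and Smith call a strategy periodic forecast horizon (PFH) optimal if it is a limit point of finite horizon optimal strategies. We determine which sets of strategies this criterion can select in a finite homogeneous Markov decision process, when finite horizon ties are broken by a fixed rule. Up to a renaming of policies they are exactly the chain transitive subshifts, and three states suffice to produce all of them. When the data are rational, the images of these sets under labellings of the policies are exactly the chain transitive subshifts with $\Pi^0_2$ language, and four states suffice. As a consequence, there is a four state problem with rational data in which no PFH optimal strategy can be computed, even with an oracle for the halting problem.

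---

An infinite horizon decision problem is commonly approached by solving longer and longer truncations of it. Hopp, Bean and Smith [1986] made this practice into an optimality criterion. A strategy is PFH optimal if the finite horizon optima converge to it along some sequence of horizons. They showed by compactness that such a strategy exists. They also showed that it is optimal in the usual sense under discounting, and average optimal under an ergodicity condition. If it is unique, there is a forecast horizon, that is, a horizon beyond which the first optimal policy no longer changes.

When it is not unique, they observe that the finite horizon solutions may cycle. This is the case in which the criterion has a choice to make, since it may accept some of the conventionally optimal strategies and reject others. We ask what that choice can be. *Which sets of strategies occur as the set of all PFH optimal strategies of some problem?*

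With time varying rewards, even a single two-way decision per stage allows every nonempty closed set (Theorem 7(b)). The substance of the question lies in homogeneous problems, which are described by finitely many numbers and always have a stationary optimal strategy under the discounted and average criteria.

For discounted homogeneous problems, the turnpike theorem of Shapiro [1968] says that the first policy of a long enough truncation is optimal for the infinite horizon. Lewis and Paul [2019] and Feinberg and He [2025] study how long the truncation must be. These results do not say in what order several optimal policies will appear. Examples of Brown [1965] and Shapiro show that they can oscillate, and Bather [1973] showed that the oscillation need not be periodic. Federgruen and Schweitzer [1977] survey this work. More recently, Balaji et al. [2019] proved that finding an optimal first action for a horizon written in binary is EXPTIME-complete, and Varonka and Watanabe [2025] gave cases in which one can decide whether value iteration reaches a given vector. We know of no earlier description of the possible sets of limit strategies.

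We show that there is only one restriction. With a fixed rule for finite horizon ties, the PFH optimal strategies form a *chain transitive subshift*. Roughly, this is a closed set, preserved by deleting the first policy, in which any initial segment can be joined to any other through overlapping initial segments. Up to a renaming of policies, every such set occurs in a three state problem with positive transition probabilities and unique finite horizon optima (Theorem 6). Under the assumptions of Hopp, Bean and Smith, two states allow only periods one and two (Theorem 3).

Complicated behavior does not require finely tuned data, apart from the tie that occurs whenever the optimal policy changes with the discount factor. We exhibit an open set of three state problems in which almost every problem has uncountably many PFH optimal strategies at such a discount factor (Theorem 8).

A real reward can carry an infinite amount of information, so we also treat rational data. Here we classify the sets seen through a labelling of the policies, for instance by recording the action taken in one state. Exactly one further restriction appears: the initial segments must form a $\Pi^0_2$ set (Theorem 11). It follows that there is a four state problem with rational data whose finite horizon optima converge along no computable sequence of horizons (Corollary 12). Cheevaprawatdomrong et al. [2007] discuss non-homogeneous problems that cannot be solved from any finite part of their data. In our example all of the data can be written down.

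Several of our tools come from dynamical systems and computability theory, and are credited where they are used. Section one gives the notation and the necessary condition. Section two shows how to prescribe the solutions of all finite horizon problems at once. Section three contains the characterizations, and section four discusses extensions. One machine construction is deferred to the appendix.

## 1. Problem Formulation

### 1.1 Notation

There are $n$ states. In state $i$, an action $a$ from a finite set $A_i$ earns the reward $r^i(a)$, and the next state is drawn from the probability row vector $p^i(a)$. A *policy* is an element $d$ of $D=A_1\times\cdots\times A_n$. It has a reward vector $R(d)$ and a transition matrix $P(d)$. A *strategy* is a sequence $x=(x_0,x_1,\ldots)$ of policies. Problems are homogeneous unless stated otherwise.

For a discount factor $\alpha>0$, the value of $x$ over stages $0$ through $N$ is

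$$V(x;N)=\sum_{k=0}^{N}\alpha^kP(x_0)\cdots P(x_{k-1})R(x_k).$$

We use the ergodic coefficient of Hopp, Bean and Smith, taken over all policies:

$$a_0=\max_{d\in D}\Big(1-\max_j\min_iP(d)_{ij}\Big).$$

Their standing assumption is $\alpha a_0<1$.

The finite horizon problems are solved by the recursion

$$v_0=0,\qquad v_{t+1}^i=\max_{a\in A_i}\{r^i(a)+\alpha p^i(a)v_t\}.\tag{1}$$

Let $d_t$ be the policy attaining the maxima in (1), with ties broken by a fixed order on each $A_i$. The optimal strategy $x^*(N)$ for horizon $N$ begins

$$d_N,\ d_{N-1},\ \ldots,\ d_0.\tag{2}$$

Its later policies play no role. Strategies converge when each coordinate is eventually constant. This is convergence in the metric $\rho$ of Hopp, Bean and Smith.

**Definition:** A strategy is *PFH optimal* if it is the limit of $x^*(N_m)$ for some sequence $N_m\to\infty$. The set $F$ of all such strategies is the *PFH set*.

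**Definition:** A problem is *strict* if all transition probabilities are positive and every maximum in (1) is attained by only one action.

In a strict problem, (2) is the only way to maximize all components of $V(x;N)$. Thus $F$ does not depend on any convention about ties.

### 1.2 Chain Transitive Sets of Strategies

Let $A$ be a finite alphabet. A *factor* of a word or sequence is a nonempty block of consecutive letters, and a $k$-*factor* is a factor of length $k$. The length of a word $u$ is $|u|$. A *subshift* is a nonempty closed set $S\subseteq A^{\mathbb N}$ that is mapped into itself by deletion of the first letter. Its *language* $L(S)$ is the set of nonempty initial segments of its members. This is also the set of their factors.

**Definition:** A subshift $S$ is *chain transitive* if, for any $u,u'\in L(S)$ of the same length $k$, there is a word $c$ such that every $k$-factor of $ucu'$ lies in $L(S)$.

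The word $ucu'$ need not itself lie in $L(S)$. Over the alphabet $\{+,-\}$, examples are the set of all sequences and the set of sequences with at most one $+$. Another is the closure of the shifts of the Thue–Morse sequence, which has no eventually periodic member. The set consisting of just the two constant sequences is not chain transitive.

For $y\in A^{\mathbb N}$, let $\Omega(y)$ be the set of all $x$ for which there is a sequence $N_m\to\infty$ with $x_k=\lim_my_{N_m-k}$ for every $k$. By (2), $F=\Omega(d_0d_1\ldots)$. Any *labelling* $\lambda:D\to A$ acts on strategies letter by letter, and compactness gives

$$\lambda(F)=\Omega\big(\lambda(d_0)\lambda(d_1)\ldots\big).\tag{3}$$

Call a word *recurrent* in $y$ if it occurs infinitely often in $y$. The next two lemmas are time reversed forms of known facts about $\omega$-limit sets (see Barwell et al. [2010]).

**Lemma 1:** $\Omega(y)$ is a chain transitive subshift. Its language consists of the reversals of the recurrent words of $y$.

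**Proof:** A sequence lies in $\Omega(y)$ exactly when the reversal of each of its initial segments is recurrent. Factors of recurrent words are recurrent, and every recurrent word can be extended to the left to a longer recurrent word. Hence $\Omega(y)$ is a subshift with the stated language.

Fix $k$. Beyond some position, every $k$-factor of $y$ is recurrent. In that part of $y$, any recurrent word of length $k$ is followed, without overlap, by any other. Reversing the resulting block gives the required connection. ∎

Suppose $S$ is chain transitive, and let $W$ be the set of reversals of words in $L(S)$. Then:

(W1) $W$ is closed under taking factors, and each of its words is a factor of arbitrarily long words of $W$.

(W2) For $u,u'\in W$ of the same length $k$, there is a word $c$ such that every $k$-factor of $ucu'$ lies in $W$.

A subshift is determined by its language. Thus $\Omega(y)=S$ exactly when $W$ is the set of recurrent words of $y$.

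**Lemma 2:** Every chain transitive subshift equals $\Omega(y)$ for some $y$.

**Proof:** List $W$ as $z_1,z_2,\ldots$ in order of nondecreasing length. Apply (W2) to $z_j$ and the initial segment of $z_{j+1}$ of the same length. This gives a word $c_{j+1}$ such that all $|z_j|$-factors of $z_jc_{j+1}z_{j+1}$ lie in $W$. Put $y=z_1c_2z_2c_3\cdots$.

By (W1), every word of $W$ is recurrent. For fixed $k$, every sufficiently late $k$-factor of $y$ lies inside some $z_jc_{j+1}z_{j+1}$ with $|z_j|\ge k$, and so belongs to $W$. ∎

With two states, very few of these subshifts can be PFH sets.

**Theorem 3:** If $n=2$ and $\alpha a_0<1$, then $F$ consists either of one stationary strategy or of the two strategies that alternate between a given pair of policies.

**Proof:** The difference $\Delta_t=v_t^1-v_t^2$ determines $d_t$. It satisfies $\Delta_{t+1}=\phi(\Delta_t)$ for a continuous piecewise affine function $\phi$. Each slope of $\phi$ has the form $\alpha(P(d)_{11}-P(d)_{21})$, which is at most $\alpha a_0$ in absolute value. Hence $\Delta_t$ converges to the fixed point $\Delta^*$ of $\phi$.

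On a small open interval on either side of $\Delta^*$, the function $\phi$ is affine and the selected policy is constant. For large $t$, the sign of $\Delta_t-\Delta^*$ therefore determines both $d_t$ and the next sign. The sign zero is followed by itself, so the signs, and with them the policies, eventually have period one or two. ∎

## 2. Prescribing the Finite Horizon Solutions

Discounting and ergodicity make the relative values converge. When actions are tied in the limit, the choice between them depends on the direction from which the limit is approached. We now show that this direction can be made to follow a prescribed piecewise affine rule.

### 2.1 Telescoping Rewards

Given transition probabilities and a vector $w\in\mathbb R^n$, consider the rewards

$$r^i(a)=\alpha p^i(a)w-w^i.\tag{4}$$

The value function telescopes:

$$V(x;N)=\alpha^{N+1}P(x_0)\cdots P(x_N)w-w.\tag{5}$$

So every strategy is $\alpha$-optimal if $\alpha<1$, and every strategy is average optimal if $\alpha=1$. With $w_t=v_t+w$, recursion (1) becomes

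$$w_0=w,\qquad w_{t+1}^i=\alpha\max_{a\in A_i}p^i(a)w_t,\tag{6}$$

and the maximizing actions are unchanged.

### 2.2 Piecewise Affine Dynamics

The next two results combine two known devices. One embeds a linear map in a stochastic matrix with nearly equal rows (Turakainen [1969]). The other represents signed quantities as differences from a common offset, as in Balaji et al.

**Lemma 4:** Let $1\le h\le n-2$. For each state $i$ and each $a\in A_i$, let $g_{ia}$ be an affine function on $\mathbb R^h$, and put $G_i=\max_ag_{ia}$. Suppose that $\xi_0,\xi_1,\ldots\in\mathbb R^h$ satisfy

$$G_i(\xi_t)-G_n(\xi_t)=\xi_{t+1}^i\quad(i\le h),\qquad G_{n-1}(\xi_t)-G_n(\xi_t)=1.\tag{7}$$

Then for any $\alpha>0$ and $\delta>0$ there is a problem with discount factor $\alpha$, positive transition probabilities and $a_0<\delta$, in which the actions attaining the maximum in (1) are exactly those that maximize $g_{ia}(\xi_t)$. If $\alpha$, $\xi_0$ and the coefficients of the $g_{ia}$ are rational, the data can be taken rational.

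**Proof:** If $g_{ia}(\xi)=b_0+\sum_{l\le h}b_l\xi^l$, define a row vector $\gamma_{ia}$ by

$$\gamma_{ia}v=b_0(v^{n-1}-v^n)+\sum_{l\le h}b_l(v^l-v^n).$$

Its entries sum to zero. Choose a positive rational probability vector $\pi$ with $\pi_n>1-\delta$, and put $p^i(a)=\pi+\varepsilon\gamma_{ia}$. For small rational $\varepsilon>0$ these are positive probability vectors, and $a_0<\delta$. Use the rewards (4), where $w^l=\xi_0^l$ for $l\le h$, $w^{n-1}=1$, and the other entries of $w$ are zero.

We claim that

$$w_t^l-w_t^n=(\alpha\varepsilon)^t\xi_t^l\quad(l\le h),\qquad w_t^{n-1}-w_t^n=(\alpha\varepsilon)^t.$$

This holds for $t=0$. If it holds for $t$, then

$$\alpha p^i(a)w_t=\alpha\pi w_t+(\alpha\varepsilon)^{t+1}g_{ia}(\xi_t).$$

The first term on the right is independent of $i$ and $a$. This identifies the maximizing actions, and (6) and (7) give the claim for $t+1$. ∎

**Definition:** Compact sets $K_1,\ldots,K_J\subset\mathbb R^h$ are *separated* if there are rational points $o_1,\ldots,o_J$ such that every point of $K_j$ is strictly nearer to $o_j$ than to any other $o_{j'}$.

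**Corollary 5:** Let $K_1,\ldots,K_J$ be separated, and let $f_1,\ldots,f_J$ be affine maps of $\mathbb R^h$. Suppose $\xi_t\in K_{j_t}$ and $\xi_{t+1}=f_{j_t}(\xi_t)$ for all $t$. Then for any $\alpha,\delta>0$ there is a strict problem with $h+2$ states, action sets $\{1,\ldots,J\}$, discount factor $\alpha$ and $a_0<\delta$, such that $d_t=(j_t,\ldots,j_t)$. Its data are rational if $\alpha$, $\xi_0$ and the $f_j$ are rational.

**Proof:** The function $\ell_j(\xi)=\|\xi\|^2-\|\xi-o_j\|^2$ is affine. Put

$$g_{ij}=C\ell_j+f_j^i\quad(i\le h),\qquad g_{h+1,j}=C\ell_j+1,\qquad g_{h+2,j}=C\ell_j.$$

On $K_j$, the differences $\ell_j-\ell_{j'}$ with $j'\ne j$ have a positive lower bound, and all the maps $f_{j'}$ are bounded. For a large integer $C$, action $j$ is therefore the only maximizer on $K_j$, in every state. Condition (7) follows, and Lemma 4 applies. ∎

## 3. Conditions for a Set to Be a PFH Set

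### 3.1 Real Data

**Theorem 6:** The PFH set of every homogeneous problem is a chain transitive subshift. Conversely, let $S\subseteq A^{\mathbb N}$ be a chain transitive subshift and let $\alpha,\delta>0$. There is a strict three state problem with action sets $A$, discount factor $\alpha$ and $a_0<\delta$ whose PFH set is $S$, where the letter $a$ is identified with the policy $(a,a,a)$.

**Proof:** The first statement follows from Lemma 1.

For the converse, write $A=\{1,\ldots,J\}$ and use Lemma 2 to find $y$ with $\Omega(y)=S$. The intervals $K_j=[j-\frac14,j+\frac14]$ are separated. Let $f_j$ map $K_j$ affinely onto $[0,J+1]$, and let $f$ be the map equal to $f_j$ on $K_j$. Each $f(K_j)$ contains all of the intervals. Hence the sets

$$\{\xi:\ f^t(\xi)\in K_{y_t}\text{ for }0\le t\le T\}\tag{8}$$

are nonempty. They are also compact and decrease with $T$, so they have a common point $\xi_0$. Apply Corollary 5 to its orbit. ∎

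By Theorem 3, the number of states cannot be reduced when $\alpha a_0<1$.

For two letters, a much smaller model suffices. Call a problem *elementary* if it has three states, two actions $+$ and $-$ in state 1, and one action in each other state. Its strategies are sequences of signs. Its transition law is a list $p=(p^+,p^-,p^2,p^3)$ of four probability vectors.

Write $\hat\xi=(\xi,1,0)^{\mathsf T}$ and $\mathbf 1=(1,1,1)^{\mathsf T}$. Suppose that in (6) we have $w_t=\mu\hat\xi+\mu'\mathbf 1$ with $\mu>0$, and that $(p^2-p^3)\hat\xi>0$. Then the better action in state 1 is given by the sign of $(p^+-p^-)\hat\xi$. Moreover, $w_{t+1}$ has the same form as $w_t$, with $\xi$ replaced by

$$f_p(\xi)=\frac{\max\{(p^+-p^3)\hat\xi,\ (p^--p^3)\hat\xi\}}{(p^2-p^3)\hat\xi}.\tag{9}$$

For $0<\beta<4$, let $p(\beta)$ be the law

$$p^\pm=\tfrac1{12}(4\pm\beta,\ 2,\ 6\mp\beta),\qquad p^2=\tfrac1{12}(4,5,3),\qquad p^3=\tfrac1{12}(4,4,4).$$

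For this law the better action is the sign of $\xi$, and $f_p(\xi)=\beta|\xi|-2$.

**Theorem 7:** There is a neighborhood of $p(3)$ such that the following hold for every law $p$ in it and every $\alpha>0$.

(a) A set $S\subseteq\{+,-\}^{\mathbb N}$ is the PFH set of a strict elementary problem with law $p$ and discount factor $\alpha$ if and only if it is a chain transitive subshift.

(b) If bounded, stage dependent rewards are allowed, then every nonempty closed set $S\subseteq\{+,-\}^{\mathbb N}$ is the PFH set of a problem with law $p$, discount factor $\alpha$ and unique finite horizon optima.

**Proof:** Let $K_+=[\frac1{12},\frac43]$ and $K_-=-K_+$. The function $3|\xi|-2$ takes the values $-\frac74$ and $2$ at the ends of each interval. Thus, for $p$ near $p(3)$, the denominator in (9) is positive on $K_\pm$, the action $\pm$ is strictly better on $K_\pm$, and $f_p(K_\pm)\supseteq K_+\cup K_-$.

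As in (8), for every sequence of signs $y$ there is a $\theta\in K_+\cup K_-$ with $f_p^t(\theta)\in K_{y_t}$ for all $t$. The rewards (4) with $w=\hat\theta$ give a strict problem with $d_t=y_t$. Lemmas 1 and 2 now prove (a).

For (b), choose strategies $s(0),s(1),\ldots$ that run through a countable dense subset of $S$, taking each value infinitely often. Choose $\theta_{N+1}\in K_+\cup K_-$ as above, for a sequence $y$ that begins $s(N)_N,\ldots,s(N)_0$, and put $\theta_0=0$. In stage $k$ use the bounded rewards

$$r_k^i(a)=\alpha p^i(a)\hat\theta_{k+1}-\hat\theta_k^i.$$

The value for horizon $N$ differs by a constant vector from (5) with $w=\hat\theta_{N+1}$. Its unique optimum is therefore $s(N)_0,\ldots,s(N)_N$, and the set of limit points is $S$. ∎

### 3.2 Discount Factors at Which the Optimal Policy Changes

The rewards in Theorem 7 depend on $S$ and must be chosen exactly. We next show that large PFH sets also occur for a set of data of positive measure. The data $(p,r)$ of an elementary problem consist of four probability vectors and four rewards. We give this twelve dimensional space its Lebesgue measure.

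**Theorem 8:** There is a nonempty open set $U$ of data for elementary problems with the following properties. Each $(p,r)\in U$ has a discount factor $\alpha^*(p,r)\in(0,1)$ at which its optimal stationary policy changes. For almost every $(p,r)\in U$, the problem with this discount factor is strict, and $L(F)$ contains at least $(4/3)^k$ words of each length $k$. For these problems $F$ is uncountable and no forecast horizon exists.

**Proof:** The function $\frac32|\xi|-2$ maps $I=[-3,3]$ into its interior. Hence, for $p$ near $p(3/2)$, the denominator in (9) is positive on $I$ and $f_p(I)\subseteq I$. The two actions are tied at a single point of $I$, and on each side of that point $f_p$ is smooth with $|f_p'|\ge4/3$.

Fix such a $p$. Only countably many $\theta\in I$ have an orbit that meets the point of indifference, and we discard them. Each remaining $\theta$ generates a sequence of signs $y(\theta)$. Two points with the same first $T$ signs are within $6(3/4)^T$ of each other.

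Fix integers $T$ and $k$, and a set $E$ of fewer than $(4/3)^k$ words of length $k$. Consider the points $\theta$ for which all $k$-factors of $y(\theta)$ from position $T$ onward lie in $E$. For every $j$, they are covered by $2^T|E|^j$ intervals of length at most $6(3/4)^{T+jk}$. Letting $j\to\infty$ shows that they form a null set. There are only countably many choices of $(T,k,E)$. Thus, for almost every $\theta$, the sequence $y(\theta)$ has at least $(4/3)^k$ recurrent words of each length $k$.

We now show that the rewards (4) fill an open set as $\alpha$ and $w$ vary. Let $P$ and $R$ be the transition matrix and reward vector of the policy $+$, and let $\gamma=p^+-p^-$. Equations (4) read

$$R=(\alpha P-\mathrm{Id})w,\qquad r^1(+)-r^1(-)=\alpha\gamma w.$$

A vector $(\dot\alpha,\dot w)$ in the kernel of their derivative satisfies $\dot w=\dot\alpha(\mathrm{Id}-\alpha P)^{-1}Pw$ and $\dot\alpha\gamma w+\alpha\gamma\dot w=0$. Substituting the first relation in the second shows that the derivative is invertible when

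$$\gamma(\mathrm{Id}-\alpha P)^{-1}w\ne0.\tag{10}$$

For $p=p(3/2)$, the matrix $P$ acts on the pair $(w^1-w^3,\ w^2-w^3)$ by

$$\frac1{12}\begin{pmatrix}3/2&-2\\0&1\end{pmatrix},$$

and $\gamma w=(w^1-w^3)/4$. With $w=\hat\theta$, the left side of (10) is therefore affine in $\theta$ with slope $\frac14(1-\alpha/8)^{-1}\neq0$. Take $\alpha=1/2$ and a $\theta$ in the interior of $I$ that satisfies (10).

Near this point, the map $(p,\alpha,w)\mapsto(p,r)$ is a diffeomorphism onto an open set $U$. We take the neighborhood small enough that the first paragraph and (10) apply, that $w^2>w^3$, and that $(w^1-w^3)/(w^2-w^3)\in I$. Let $\alpha^*(p,r)$ be the $\alpha$ coordinate of the inverse map.

The policy $+$ is $\alpha$-optimal exactly when

$$r^1(+)-r^1(-)+\alpha\gamma(\mathrm{Id}-\alpha P)^{-1}R\ge0.$$

This expression vanishes at $\alpha^*$, and its derivative there is the negative of the left side of (10). So the optimal policy changes at $\alpha^*$.

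The triples $(p,\alpha,w)$ for which strictness or the word count fails form a Borel set. For fixed $p$ and $\alpha$, failure requires $(w^1-w^3)/(w^2-w^3)$ to lie in a null set. By Fubini's theorem these triples form a null set, and so does their image in $U$.

For the remaining problems both actions are recurrent, so there is no forecast horizon. Also, $F$ has topological entropy at least $\log(4/3)$. A countable subshift has entropy zero by the variational principle (Walters [1982]), since each of its ergodic measures is carried by a periodic orbit. Hence $F$ is uncountable. ∎

### 3.3 Rational Data

A problem is *rational* if its rewards, transition probabilities and discount factor are rational. The sequence $d_0,d_1,\ldots$ is then computable.

**Definition:** A set $W$ of words is $\Pi^0_2$ if there is a computable function $\kappa(u,t)$, with nonnegative integer values and nondecreasing in $t$, such that $u\in W$ exactly when $\kappa(u,t)\to\infty$.

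This is equivalent to the usual definition by a formula "for all $s$ there exists $t$" with a decidable condition (see Soare [1987]). The recurrent words of a computable sequence form a $\Pi^0_2$ set, since $\kappa(u,t)$ can count their occurrences up to position $t$.

There are two obstacles to a converse. First, Lemma 2 used a list of $W$, and a $\Pi^0_2$ set need not be computably enumerable. Second, recursion (1) produces a policy at every step. It cannot pause while a computation is carried out, and any word that it produces infinitely often enters the PFH set.

We deal with both by building the sequence from blocks that may be repeated any number of times. Lemma 9 is an analogue for subshifts of the approximation of connected $\Pi^0_2$ sets of measures by computable paths in Hellouin de Menibus and Sablik [2018]. In related work, Esnay, Núñez and Törmä [2022] realize chain mixing $\Pi^0_2$ subshifts as generic limit sets of cellular automata, provided they contain a nonempty $\Pi^0_1$ subshift. No such proviso is needed here.

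**Lemma 9:** Let $S$ be a chain transitive subshift with $\Pi^0_2$ language. There is a computable sequence of words $c_1,z_1,c_2,z_2,\ldots$, with each $z_j$ nonempty, such that

$$\Omega(c_1z_1^{e_1}c_2z_2^{e_2}\cdots)=S$$

for every choice of positive integers $e_1,e_2,\ldots$.

**Proof:** Let $W$ be the reversed language of $S$, and let $\kappa$ be its function. Let $H_k^t$ be the set of words of length $k$ all of whose factors $u$ satisfy $|u|+\kappa(u,t)\ge k$. These sets are computable and increase with $t$. Put $H_k=\bigcup_tH_k^t$. We need two facts.

(i) For each $k$ and all large $t$, the set $H_k^t$ contains every word of $W$ of length $k$.

(ii) For each $i$ and all large $k$, every $i$-factor of a word in $H_k$ lies in $W$.

Fact (i) holds because $W$ is closed under taking factors. Fact (ii) holds because $\kappa$ is bounded on the finitely many words of length $i$ outside $W$.

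Call a pair $(u,z)$ a *loop* if $u$ is a nonempty initial segment of $z$ and all $|u|$-factors of $zz$ lie in $H_{|u|}$. The loops can be computably enumerated. Every $u\in W$ belongs to a loop: take $z=uc$, with $c$ given by (W2) for $u'=u$. Enumerate the loops, discarding any whose first component has already appeared. This gives an infinite computable list $(u_j,z_j)$ in which $k_j=|u_j|\to\infty$.

Let $c_1$ be empty. For $j\ge2$, let $i_j$ be the largest $i\le\min(k_{j-1},k_j)$ for which some word $c$ has

$$\text{all }i\text{-factors of }z_{j-1}cz_j\text{ in }H_i^j,$$

and let $c_j$ be the first such word in order of length and then alphabetically. If there is no such $i\ge 1$, put $i_j=0$ and let $c_j$ be empty. The existence of $c$ is a reachability question in a finite graph whose vertices are words of length $i$. Thus $c_j$ is computable.

We claim that $i_j\to\infty$. Fix $i$. For large $j$ we have $k_{j-1},k_j\ge i$, and by (ii) all $i$-factors of $z_{j-1}$ and $z_j$ lie in $W$. By (W2), the last $i$ letters of $z_{j-1}$ can be joined to the first $i$ letters of $z_j$ using only $i$-factors in $W$. By (i), these factors lie in $H_i^j$ when $j$ is large. Hence $i_j\ge i$ for all large $j$.

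Now let $y=c_1z_1^{e_1}c_2z_2^{e_2}\cdots$. By (W1), each word of $W$ is a factor of infinitely many $u_j$, so it is recurrent in $y$. Conversely, fix $i$. Every sufficiently late $i$-factor of $y$ lies inside $z_jz_j$ or inside $z_{j-1}c_jz_j$, for some large $j$. It is then a factor of a word in $H_{k_j}$ or in $H_{i_j}$. Since $k_j$ and $i_j$ tend to infinity, (ii) shows that it lies in $W$. So the recurrent words of $y$ are exactly those of $W$. ∎

The freedom in the exponents lets a machine repeat one block while it works out the next.

**Definition:** A *two stack machine* has a finite set of control states and two stacks over a finite alphabet. Each stack is an infinite sequence that is eventually blank. The *situation* of the machine consists of the control state and the two top symbols. At every step, depending only on the situation, the machine emits one letter of $A$, chooses a new control state, and replaces each top symbol by a finite, possibly empty, word. It starts from a specified configuration and never halts.

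**Lemma 10:** Let $c_1,z_1,c_2,z_2,\ldots$ be a computable sequence of words, with each $z_j$ nonempty. Then some two stack machine emits $c_1z_1^{e_1}c_2z_2^{e_2}\cdots$ for some positive integers $e_j$.

**Proof:** See the appendix.

**Theorem 11:** Let $S\subseteq A^{\mathbb N}$, let $\alpha>0$ be rational, and let $\delta>0$. The following are equivalent.

(a) $S=\lambda(F)$ for some rational problem and some labelling $\lambda$.

(b) $S$ is a chain transitive subshift whose language is $\Pi^0_2$.

(c) $S=\lambda(F)$ for some labelling $\lambda$ and some strict rational problem with four states, discount factor $\alpha$ and $a_0<\delta$.

(d) There is a strict rational problem with five states, discount factor $\alpha$ and $a_0<\delta$, such that $S$ is the set of action sequences that its PFH optimal strategies prescribe in one fixed state.

**Proof:** Each of (c) and (d) implies (a). By (3), Lemma 1 and the computability of the $d_t$, (a) implies (b).

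Assume (b). By Lemmas 9 and 10, some two stack machine emits a sequence $y$ with $\Omega(y)=S$. We code its configurations by points of the plane, following Moore [1990] and Koiran, Cosnard and Garzon [1994].

Number the control states $0,1,\ldots,Q-1$. Identify the stack symbols with the even digits $0,2,\ldots,B-1$ in an odd base $B\ge3$, the blank being $0$. For a finite or infinite string $\omega$, put $\langle\omega\rangle=\sum_{k\ge0}\omega_kB^{-k-1}$. The configuration with control state $q$ and stacks $\omega,\omega'$ is coded by the rational point

$$\xi=\big(2q+\langle\omega\rangle,\ \langle\omega'\rangle\big).$$

Configurations in the situation $j=(q,\sigma,\sigma')$ have codes in the square

$$K_j=\Big[2q+\frac\sigma B,\ 2q+\frac{\sigma+1}B\Big]\times\Big[\frac{\sigma'}B,\ \frac{\sigma'+1}B\Big].$$

These squares have side $1/B$, and their centers are distinct and differ by integer multiples of $2/B$ in each coordinate. They are therefore separated.

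Replacing the top symbol $\sigma$ by a word $u$ changes $\langle\omega\rangle$ to $\langle u\rangle+B^{-|u|}(B\langle\omega\rangle-\sigma)$. So one step in situation $j$ acts on codes by a rational affine map $f_j$. Corollary 5 gives a strict rational problem with four states in which $d_t=(j_t,j_t,j_t,j_t)$, where $j_t$ is the situation at step $t$. Label each policy by the letter emitted in the situation named by its first component. Then $\lambda(d_t)=y_t$, and (3) gives (c).

For (d), write $A=\{0,\ldots,J-1\}$ and let the control also remember the last letter emitted, which is initially arbitrary. Give the number $aQ+q$ to the old control state $q$ paired with the remembered letter $a$. When the remembered letter is $a$, we have $\xi^1\in[2aQ,\ 2(a+1)Q-1]$. Let $m_a$ be the midpoint of this interval.

Take the four families of affine functions from the proof of Corollary 5 for this machine, and use them for states 1, 2, 4 and 5. Give state 3 the actions $a\in A$ and the functions

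$$g_{3a}(\xi)=2m_a\xi^1-m_a^2.$$

The only maximizer in state 3 is the remembered letter, and (7) still holds. By Lemma 4, the actions selected in state 3 form the sequence $y$ delayed by one step. The delay does not change $\Omega(y)$, and (d) follows. ∎

We can now measure how far the existence theorem of Hopp, Bean and Smith is from being constructive. Computable sequences with no cluster point computable from the halting problem are known (see Brattka, Gherardi and Marcone [2012]). The next result shows that the finite horizon optima of a fixed small problem can form such a sequence.

**Corollary 12:** For every rational $\alpha>0$ and every $\delta>0$, there is a strict rational problem with four states, discount factor $\alpha$ and $a_0<\delta$ in which no PFH optimal strategy is computable with an oracle for the halting problem. In particular, $x^*(N_m)$ does not converge for any computable sequence $N_m\to\infty$.

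**Proof:** Let $\Phi_0,\Phi_1,\ldots$ be a standard list of the partial $\{0,1\}$-valued functions computable with that oracle. There is a total computable $b(l,t)\in\{0,1\}$ such that, whenever $\Phi_l(l)$ is defined, $b(l,t)=1-\Phi_l(l)$ for all large $t$. To obtain it, run the computation of $\Phi_l(l)$ for $t$ steps, answer each oracle query by a simulation of $t$ steps, and return the opposite of the result, or $0$ if there is none.

For $t\ge1$, let $\nu(t)$ be the exponent of the largest power of $2$ dividing $t$, and put

$$y_t=\big(\nu(t)\bmod2,\ \ b(\nu(t),t)\big).$$

Choose $y_0$ arbitrarily. Since $y$ is computable, $S=\Omega(y)$ satisfies (b) of Theorem 11, and hence (c). A labelling is a computable operation, so it suffices to show that no $x\in S$ is computable with the oracle.

Let $x_k=\lim_my_{N_m-k}$. After passing to a subsequence, we may assume that for each $l$ the residue $N_m\bmod2^l$ is eventually a constant $\zeta_l$. We compute these residues from $x$, starting with $\zeta_0=0$.

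Given $\zeta_l$, examine the four positions $k=\zeta_l+2^li$ for $i=0,1,2,3$. For large $m$, two of them have $\nu(N_m-k)=l$. The other two are congruent to $\zeta_{l+1}$ modulo $2^{l+1}$, and one of those has $\nu(N_m-k)=l+1$. Hence at one of the four positions the first component of $x_k$ differs from $l\bmod2$. The first such position $k$ gives $\zeta_{l+1}=k\bmod2^{l+1}$.

For this $k$ we have $\nu(N_m-k-2^l)=l$ for large $m$. Let $g(l)$ be the second component of $x_{k+2^l}$. Then $g$ is total and computable from $x$, and $g(l)=1-\Phi_l(l)$ whenever $\Phi_l(l)$ is defined. If $x$ were computable with the oracle, $g$ would equal some $\Phi_l$, which is impossible.

Finally, the limit of a convergent computable sequence of strategies is computable with the oracle, because the oracle can decide whether a given coordinate will ever change again. This proves the last statement. ∎

The oracle in Corollary 12 cannot be raised by another level. In any rational problem $L(F)$ is $\Pi^0_2$, so an oracle for $\Pi^0_2$ statements computes the lexicographically first PFH optimal strategy.

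## 4. Extensions and Conclusions

For homogeneous problems, chain transitivity is the only structure that PFH optimality imposes, up to the names of the policies. The PFH set may be a single cycle, a countably infinite set, or an uncountable set with no eventually periodic member. Stronger discounting or faster mixing does not narrow these possibilities, since Theorems 6 and 11 allow $\alpha$ and $a_0$ to be arbitrarily small.

Those theorems also allow $\alpha>1$ with $\alpha a_0<1$, the negative discounting mentioned by Hopp, Bean and Smith. If the condition $\alpha a_0<1$ is dropped, Theorem 3 fails. Take $\alpha>6$. Give state 1 two actions, each with reward $-2$, that return to state 1 with probabilities $\frac12\pm\frac3\alpha$. Give state 2 one action, with reward $0$, that leads to state 1 with probability $\frac12$. Add to these rewards the rewards (4) for $w=(\theta,0)^{\mathsf T}$. The difference of the two components of $v_t+w$ then starts at $\theta$ and follows the map $\xi\mapsto3|\xi|-2$. As in Theorem 7, every chain transitive subshift on two letters occurs.

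For $\alpha<1$, a homogeneous problem can have several PFH optimal strategies only if it has several optimal stationary policies. Our results therefore concern which optimal strategies the criterion accepts, and they involve no loss of reward. In the problem of Corollary 12, with $\alpha<1$, every strategy is $\alpha$-optimal, yet the criterion rejects every strategy that an algorithm can generate.

Two questions about rational data are not settled here. Theorem 11 describes the labelled images of PFH sets, and we do not know which subshifts occur as the entire PFH set of a rational problem. We have also not determined whether three states suffice in Theorem 11(c). By Theorem 3, two do not when $\alpha a_0<1$.

## APPENDIX

We prove Lemma 10. The machine sweeps back and forth over a tape held on its two stacks. It reads its output from one part of each cell while it prepares a tape of twice the length on another part.

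**The words to be emitted.** Fix a program that prints $c_1,z_1,c_2,z_2,\ldots$, marking the end of each word and printing at most one symbol per step. Choose $s_0\ge1$ so that $c_1$ and $z_1$ are complete within $s_0$ steps, and put $j(s_0)=1$. For $s>s_0$, put $j(s)=j(s-1)+1$ if the word $z_{j(s-1)+1}$ is complete within $s$ steps. Otherwise put $j(s)=j(s-1)$. Then $j(s)$ increases to infinity without skipping a value, and $|c_{j(s)}z_{j(s)}|\le s$.

Let $u_s$ be the shortest power of $z_{j(s)}$ of length at least $2^{s+1}$. Let $u_s'=c_{j(s)}u_s$ if $s=s_0$ or $j(s)>j(s-1)$, and let $u_s'=u_s$ otherwise. It suffices to build a machine that works in phases $s=s_0,s_0+1,\ldots$, and in phase $s$ emits $u_s'$ followed by finitely many copies of $u_s$.

**The tapes.** Both $u_s$ and $u_s'$ have length between $2^{s+1}$ and $2^{s+1}+s\le2^{s+2}$. Cut each into $2^{s+1}$ consecutive *packets* of one or two letters, with the two letter packets first. The tape $\tau_s$ has $2^s$ cells. Cell $i$ holds packets number $i$ and $2^{s+1}+1-i$ of each of the two words. The first and last cells are marked, and every cell also has a work track.

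The packets of $\tau_{s+1}$ can be computed from $s$ in space $O(2^s)$. By enlarging the tape alphabet, we obtain an ordinary one tape Turing machine $M$ with the following property. Started on $2^s$ blank cells with marked ends, where $s\ge s_0$, it never leaves those cells, and it halts with the packets for cells $2i-1$ and $2i$ of $\tau_{s+1}$ written in cell $i$. The work track of $\tau_s$ holds the initial configuration of $M$. The possible contents of a cell form a finite set independent of $s$. This set, together with a blank, is the stack alphabet.

**The phases.** Phase $s$ begins with $\tau_s$ on the second stack, cell 1 on top, and with the first stack blank. In one *round*, the machine transfers the cells one at a time to the first stack and then transfers them back. The end marks tell it when to change direction, so turning requires no extra step.

While transferring cell $i$, the machine emits packet $i$ on the outward pass and packet $2^{s+1}+1-i$ on the return pass. A packet of two letters takes two steps, the first of which changes only the control state. Thus every step emits exactly one letter, and a round emits all the packets of a word in order. The first round of the phase uses the packets of $u_s'$, and every later round uses those of $u_s$.

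During each round the machine also carries out one move of $M$ on the work track, unless $M$ has halted. A move to the right is made on the outward pass and a move to the left on the return pass, with the state of $M$ carried to the adjacent cell in the finite control. This requires no additional steps.

After a round in which $M$ is found to have halted, the machine makes one final round. It emits the packets of $u_s$ as usual. On the return pass, however, it pushes cells $2i-1$ and $2i$ of $\tau_{s+1}$ in place of cell $i$, with cell $2i-1$ on top. It reads their packets from the work track of cell $i$, and it uses the old end marks to supply the new end marks and the fresh work track.

At the end of this round, $\tau_{s+1}$ is on the second stack and the first stack is blank. Phase $s$ has emitted $u_s'$ followed by a positive power of $u_s$, and phase $s+1$ begins. The machine started at phase $s_0$ therefore has the required output. ∎
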